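\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Lf}{\mathcal{L}}
\newcommand{\pset}{\mathcal{P}}
\newcommand{\psets}{\pset^{\rm s}}
\newcommand{\pseta}{\pset^{\rm a}}
\newcommand{\ra}{r^{\rm a}}
\newcommand{\rs}{r^{\rm s}}
\newcommand{\bx}{\bar{x}}
\newcommand{\xa}{x^{\rm a}}
\newcommand{\xs}{x^{\rm s}}
\newcommand{\bxa}{\bar{x}^{\rm a}}
\newcommand{\bxs}{\bar{x}^{\rm s}}
\newcommand{\lmc}{\ell^{\rm mc}}
\newcommand{\gee}{\mathcal{G}}
\newcommand{\gcvx}{\mathcal{G}_{\rm cvx}}
\newcommand{\perv}{{\rm PI}}

\begin{document}
\title{A Short Proof of the Perversity Bound for Partial Altruism,
with Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of a Corrected Perversity Bound}
\institute{}
\maketitle

\begin{abstract}
Traffic that is partly altruistic and partly selfish can suffer more congestion than traffic that is entirely selfish.
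Brown (2020) stated that on series-parallel networks the worst-case ratio between the two, called the \emph{perversity index}, is $1+(\gamma-1)\min\{\rs,1-\rs\}$, where $\rs$ is the selfish fraction and $\gamma$ bounds the ratio of marginal cost to latency.
We give a short, self-contained proof of this formula under two conditions implicit in the original argument: selfish users may take any path, and in the all-selfish benchmark everyone travels on a shortest path of the network.
Some correction is unavoidable: with arbitrary path sets, as originally stated, the formula is false, and it remains false if either condition is imposed alone.
Our proof needs only that each edge's total cost be convex, and in that class it gives the exact value for all $\gamma\geq1$.
If the latencies themselves must be convex, the value is the same for $\gamma=1$ and $\gamma\geq2$; for $1<\gamma<2$ the formula is an upper bound, and is not tight at $\rs=1/2$.
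\end{abstract}

\section{Introduction}

A planner who programs a fleet of vehicles can make them \emph{altruistic}, so that each accounts for the delay it imposes on others.
If the fleet is all of the traffic, the resulting equilibrium is optimal~\cite{Beckmann}.
If it shares the roads with selfish drivers, it may vacate a congested road only to have those drivers take its place, and total delay can rise.

How large can this rise be?
Brown~\cite[Theorem~1]{Brown} gave a simple answer for series-parallel networks.
If a fraction $\rs$ of the traffic is selfish and marginal costs are at most $\gamma$ times latencies, then the worst-case ratio of the mixed equilibrium's cost to the all-selfish equilibrium's cost is
\begin{equation}\label{eq:formula}
1+(\gamma-1)\min\{\rs,1-\rs\}.
\end{equation}
The proof in~\cite{Brown} treats the two branches of the minimum by separate arguments, both resting on a result imported from~\cite{Sekar}.

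This paper derives both branches from one inequality and imports nothing.
However, we do not prove the statement exactly as printed, because it is false: it lets each type of traffic have an arbitrary set of paths.
We add two access conditions, called (A1) and (A2) below: selfish users may take any path, and the all-selfish equilibrium uses only shortest paths of the whole network.
Altruists may still be confined to a subset of the paths, as they are in the worst-case instances of~\cite{Brown}.
Our results are as follows:
\begin{enumerate}
\item On series-parallel networks satisfying (A1) and (A2), formula~\eqref{eq:formula} is exact for all $\gamma\geq1$ and $\rs\in[0,1]$, over a class of latencies that contains the convex ones. Convex latencies attain it when $\gamma=1$ or $\gamma\geq2$ (Theorem~\ref{thm:main}).
\item With arbitrary path sets, \eqref{eq:formula} can be exceeded even for affine latencies. Neither (A1) nor (A2) alone restores the theorem (Proposition~\ref{prop:access}).
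\item For $1<\gamma<2$ and $\rs=1/2$, the worst case over convex latencies under (A1) and (A2) is strictly below~\eqref{eq:formula} (Proposition~\ref{prop:convex}).
\end{enumerate}
The proof of the theorem is Section~\ref{sec:proof}.
Section~\ref{sec:limits} serves only to justify the changes to its statement.

\section{Model and Related Work}

\subsection{Routing Problem}

We follow the notation of~\cite{Brown}.
A directed network $(V,E)$ with source $s$ and destination $t$ is \emph{series-parallel} if it is built from single edges by repeated series and parallel composition.
Let $\pset$ be the set of \emph{all} its $s$--$t$ paths.
A \emph{flow} $f$ gives each path a mass $f_p\geq0$.
Its \emph{value} is $\sum_p f_p$, its load on edge $e$ is $f_e=\sum_{p\ni e}f_p$, and its \emph{support} is $\{e:f_e>0\}$.

Selfish and altruistic traffic have masses $\rs$ and $\ra=1-\rs$, and nonempty path sets $\psets,\pseta\subseteq\pset$.
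A \emph{feasible flow} $x=\xs+\xa$ consists of a flow $\xs$ of value $\rs$ on $\psets$ and a flow $\xa$ of value $\ra$ on $\pseta$.
Its \emph{total latency} is
\[
\Lf(x)=\sum_{e\in E}x_e\ell_e(x_e).
\]
Each latency function $\ell_e:[0,1]\to[0,\infty)$ is continuous and nondecreasing, and we assume that $u\ell_e(u)$ is convex and continuously differentiable.
This includes the convex, continuously differentiable latencies of~\cite{Brown}.
The \emph{marginal cost} $\lmc_e$ is the derivative of $u\ell_e(u)$; monotonicity of $\ell_e$ gives $\lmc_e\geq\ell_e$.
A routing problem $G$ has \emph{marginal-cost ratio at most $\gamma$} if $\lmc_e\leq\gamma\ell_e$ on $[0,1]$ for every edge.

\subsection{Heterogeneous Routing Game}

Write $\ell_p(x)=\sum_{e\in p}\ell_e(x_e)$, define $\lmc_p(x)$ likewise, and let
\[
\Lambda(x)=\min_{p\in\pset}\ell_p(x)
\]
be the latency of a shortest path.
A feasible flow $x$ is a \emph{Nash flow} for $G$ if $\xs$ uses only minimizers of $\ell_p(x)$ over $\psets$, and $\xa$ uses only minimizers of $\lmc_p(x)$ over $\pseta$.
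In the \emph{homogenized} game $\bar G$, both types keep their path sets and both minimize latency.
All Nash flows $\bx$ for $\bar G$ have the same edge latencies and the same total latency~\cite{Beckmann}, so the choice among them is immaterial.
Our access conditions are:
\begin{description}
\item[(A1)] Selfish traffic may use every path: $\psets=\pset$.
\item[(A2)] Every path used by the Nash flow $\bx$ for $\bar G$ has latency $\Lambda(\bx)$.
\end{description}
Both come from the argument in~\cite{Brown}.
Lemma~4 there is borrowed from a model in which users have access to all paths~\cite{Sekar}; (A1) retains this for the selfish type only.
Given (A1) and $\rs>0$, condition (A2) says exactly that all traffic has a common latency in $\bx$, which the proofs of Lemmas~1 and~2 in~\cite{Brown} both use.

\subsection{Performance Metric: Perversity Index}

The \emph{perversity index} $\perv(\gee,\rs)$ of a class $\gee$ is the supremum of $\Lf(x)/\Lf(\bx)$, where $G\in\gee$ has selfish fraction $\rs$, $x$ is a Nash flow for $G$, and $\bx$ is a Nash flow for $\bar G$ with $\Lf(\bx)>0$.

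\subsection{Related Work}

\subsubsection{Altruism in Congestion Games.}
Heterogeneous altruism was studied by Chen et al.~\cite{Chen}, and the perversity index is due to Brown and Marden~\cite{BM}.
The work closest to ours is~\cite{Brown}, to which we owe formula~\eqref{eq:formula}, the idea of linearizing $\Lf$ at the heterogeneous equilibrium, and the three-link instance of Lemma~\ref{lem:tight}.
That paper relates the branch $\rs>1/2$ to a deviation bound of Kleer and Sch\"afer; in their heterogeneous model~\cite{KS}, all classes of a commodity share one path set.
Hill and Brown~\cite{HB} study series-parallel networks in which both types may use every path.
They also point out that deleting paths lets such a network imitate a Wheatstone network.
Our counterexamples likewise rely on deleted paths; theirs show that altruism can be harmful, but do not exceed~\eqref{eq:formula}.

\subsubsection{Series-Parallel Networks.}
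Lemma~\ref{lem:sp}(a) is due to Milchtaich~\cite[Lemma~2]{Milchtaich}.
Its consequence that the selfish equilibrium maximizes the shortest-path latency appears in~\cite{NS}; see also~\cite{Sekar}.
Lemma~\ref{lem:sp}(b) is in the spirit of the serial-parallel width of Meir and Parkes~\cite{MP}.
We claim no novelty for either part, and prove both.

\subsubsection{Variational Inequalities.}
Adding equilibrium inequalities and estimating the result edge by edge is a standard method~\cite{CSS}, used for several user types in~\cite{Sekar}.
Yi and Wei~\cite{YW} formulate the selfish--altruistic equilibrium as a variational inequality.
What we add is the second estimate in~\eqref{eq:edge}, which, together with Lemma~\ref{lem:sp}(b), lets one sum serve for both branches of~\eqref{eq:formula}.

\section{Contribution: One Inequality Bounds the Harm}

\begin{theorem}\label{thm:main}
Let $\gamma\geq1$ and $\rs\in[0,1]$.
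Let $\gee(\gamma)$ be the class of series-parallel routing problems that have marginal-cost ratio at most $\gamma$ and satisfy {\rm(A1)} and {\rm(A2)}.
Then
\begin{equation}\label{eq:main}
\perv(\gee(\gamma),\rs)=1+(\gamma-1)\min\{\rs,1-\rs\},
\end{equation}
which has maximum $(1+\gamma)/2$ at $\rs=1/2$.
If $\gamma=1$ or $\gamma\geq2$, the same holds for the subclass $\gcvx(\gamma)$ whose latencies are convex and continuously differentiable.
\end{theorem}

The proof is in Section~\ref{sec:proof}.
We first record the polynomial case.

\begin{corollary}
For series-parallel problems satisfying {\rm(A1)} and {\rm(A2)} whose latencies are polynomials of degree at most $d\geq1$ with nonnegative coefficients, the perversity index is $1+d\min\{\rs,1-\rs\}$.
\end{corollary}

\begin{proof}
Such latencies satisfy $\lmc\leq(d+1)\ell$, and for $\gamma=d+1$ the instance constructed for Lemma~\ref{lem:tight} belongs to this class.
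\qed
\end{proof}

The next two propositions, proved in Section~\ref{sec:limits}, account for the restrictions that Theorem~\ref{thm:main} adds to~\cite[Theorem~1]{Brown}.

\begin{proposition}\label{prop:access}
In each of the following cases, there is a series-parallel problem with convex polynomial latencies for which $\Lf(x)/\Lf(\bx)$ exceeds~\eqref{eq:formula}:
\begin{enumerate}
\item[\rm(i)] the path sets are arbitrary, the latencies are affine, $\gamma=2$ and $\rs=2/3$;
\item[\rm(ii)] {\rm(A1)} holds but {\rm(A2)} does not, $\gamma=201$ and $\rs=0.98$;
\item[\rm(iii)] {\rm(A2)} holds but {\rm(A1)} does not, $\gamma=201$ and $\rs=0.98$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:convex}
If $1<\gamma<2$, then $\perv(\gcvx(\gamma),1/2)<(1+\gamma)/2$.
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Overview}

The argument has three ingredients.
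\begin{enumerate}
\item Lemma~\ref{lem:edge} splits the harm into edge terms, and charges each term either to selfish or to altruistic traffic. It holds on any network.
\item Lemma~\ref{lem:sp} supplies the two facts that we need about series-parallel networks.
\item Lemma~\ref{lem:tight} gives the matching instance.
\end{enumerate}
We state these, deduce the theorem, and then prove them.
For feasible flows $x$ and $\bx$, abbreviate the latency, the externality and the change in latency on edge $e$ by
\[
c_e=\ell_e(x_e),\qquad \tau_e=\lmc_e(x_e)-c_e\geq0,\qquad \Delta_e=c_e-\ell_e(\bx_e).
\]

\begin{lemma}\label{lem:edge}
Let $x$ be a Nash flow, let $\bx$ be feasible, and put $T_e=\tau_e(\bxa_e-\xa_e)+\Delta_e\bx_e$.
Then $\Lf(x)-\Lf(\bx)\leq\sum_eT_e$, and on every edge
\begin{equation}\label{eq:edge}
T_e\leq\tau_e\xs_e
\qquad\text{and}\qquad
T_e\leq\tau_e\bxa_e+\Delta_e\xs_e.
\end{equation}
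\end{lemma}

To interpret~\eqref{eq:edge}, consider an edge whose load does not change.
There $T_e$ is $\tau_e$ times the mass of altruists who have been replaced by selfish users.
This mass is at most the selfish mass now present, and at most the altruistic mass formerly present.

\begin{lemma}\label{lem:sp}
Let $f$ be a flow with support $S$ on a series-parallel network.
\begin{enumerate}
\item[\rm(a)] If $f$ has positive value and $g$ is a flow of no greater value, then some path $q\subseteq S$ has $g_e\leq f_e$ for all $e\in q$.
\item[\rm(b)] Let $\lambda$ be the length of a shortest path in $\pset$ for edge lengths $w_e\geq0$. If $f$ uses only shortest paths, then $\sum_{e\in p\cap S}w_e\leq\lambda$ for every $p\in\pset$.
\end{enumerate}
\end{lemma}

\begin{lemma}[after Brown~\cite{Brown}]\label{lem:tight}
For all $\gamma\geq1$ and $\rs\in[0,1]$, a three-link problem in $\gee(\gamma)$ attains the ratio~\eqref{eq:formula}.
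It lies in $\gcvx(\gamma)$ if $\gamma=1$ or $\gamma\geq2$.
\end{lemma}

\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Let $x$ and $\bx$ be Nash flows for $G\in\gee(\gamma)$ and $\bar G$.
Apply Lemma~\ref{lem:sp} with $f=\bx$.
Part (a) gives a path $q$ in the support of $\bx$ along which $x_e\leq\bx_e$.
By monotonicity, part (b) and (A2),
\begin{equation}\label{eq:lambda}
\Lambda(x)\leq\ell_q(x)\leq\ell_q(\bx)\leq\Lambda(\bx)\leq\Lf(\bx).
\end{equation}
By (A1), $\xs$ uses only shortest paths, so $\sum_ec_e\xs_e=\rs\Lambda(x)$.
Since $\tau_e\leq(\gamma-1)c_e$, the first estimate in~\eqref{eq:edge} gives
\begin{equation}\label{eq:first}
\sum_eT_e\leq(\gamma-1)\rs\Lambda(x).
\end{equation}
It also gives $T_e\leq0$ outside the support $S$ of $\xs$.
On $S$ we use the second estimate, and regroup by paths:
\begin{align}
\sum_eT_e
&\leq(\gamma-1)\sum_p\bxa_p\sum_{e\in p\cap S}c_e+\sum_p\xs_p\bigl(\ell_p(x)-\ell_p(\bx)\bigr)\nonumber\\
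&\leq(\gamma-1)\ra\Lambda(x)+\rs\bigl(\Lambda(x)-\Lambda(\bx)\bigr),\label{eq:second}
\end{align}
where the last line uses Lemma~\ref{lem:sp}(b) with $f=\xs$ and $w=c$.
Substituting~\eqref{eq:lambda} into~\eqref{eq:first} and~\eqref{eq:second} yields
\[
\Lf(x)-\Lf(\bx)\leq\sum_eT_e\leq(\gamma-1)\min\{\rs,\ra\}\,\Lf(\bx).
\]
Lemma~\ref{lem:tight} shows that equality is attained.
\hfill\qed

\subsection{Proofs of Supporting Lemmas}

\noindent\emph{Proof of Lemma~\ref{lem:edge}.}
In $x$, each type uses only its cheapest available paths, so
\[
\sum_ec_e(\xs_e-\bxs_e)\leq0
\qquad\text{and}\qquad
\sum_e(c_e+\tau_e)(\xa_e-\bxa_e)\leq0.
\]
Adding these gives $\sum_ec_e(x_e-\bx_e)\leq\sum_e\tau_e(\bxa_e-\xa_e)$, and therefore
\[
\Lf(x)-\Lf(\bx)=\sum_e\bigl(c_e(x_e-\bx_e)+\Delta_e\bx_e\bigr)\leq\sum_eT_e.
\]
The convex function $u\ell_e(u)$ lies above its tangent at $x_e$.
At $u=\bx_e$ this says
\begin{equation}\label{eq:tangent}
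\Delta_e\bx_e\leq\tau_e(x_e-\bx_e).
\end{equation}
Hence $T_e\leq\tau_e(\xs_e-\bxs_e)\leq\tau_e\xs_e$, which is the first estimate.

The second estimate rearranges to $\Delta_e(\bx_e-\xs_e)\leq\tau_e\xa_e$.
As $\ell_e$ is nondecreasing and $\xs_e\leq x_e$, the left side is nonpositive unless $\xs_e<\bx_e<x_e$.
In that case it is at most $\Delta_e\bx_e$, and~\eqref{eq:tangent} bounds this by $\tau_e(x_e-\xs_e)=\tau_e\xa_e$.
\hfill\qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:sp}.}
We use induction on the network; both parts are clear for a single edge.
In a series composition, flows restrict to flows of the same value and shortest paths restrict to shortest paths.
Concatenate the two paths for (a), and add the two inequalities for (b).

In a parallel composition, values add.
For (a), in one of the components the value of $f$ is positive and at least that of $g$; apply induction there.
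For (b), we may assume that $p$ meets $S$.
Then $f$ uses a path in the component containing $p$, so that component also has shortest length $\lambda$; apply induction there.
\hfill\qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:tight}.}
Let $m=\min\{\rs,\ra\}$.
Take three parallel links with
\[
\ell_1(u)=\gamma,\qquad \ell_2(u)=\Bigl(\frac{u}{1-m}\Bigr)^{\gamma-1},\qquad \ell_3(u)=1,
\]
and let $\psets=\{1,2,3\}$ and $\pseta=\{1,2\}$.
Here $u\ell_2(u)$ is convex and $\lmc_2=\gamma\ell_2$, so at load $1-m$ link 2 has latency $1$ and marginal cost $\gamma$.
Placing selfish mass $m$ on link 3 and everyone else on link 2 is thus a Nash flow for $\bar G$; it satisfies (A2) and costs $1$.
Placing altruistic mass $m$ on link 1 and everyone else on link 2 is a Nash flow for $G$, and costs $1+(\gamma-1)m$.
Finally, $\ell_2$ is convex and continuously differentiable if $\gamma=1$ or $\gamma\geq2$.
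\hfill\qed

\begin{remark}
Condition (A2) was used only to obtain $\Lambda(x)\leq\Lambda(\bx)$.
On a network of parallel links, this follows from (A1) alone.
Indeed, if (A2) fails, then the links that are shortest in $\bx$ are all closed to altruists.
Together they carry mass $\rs$ in $\bx$ and at most $\rs$ in $x$, so one of them gains no load.
The upper bound therefore holds on parallel links with $\psets=\pset$ and any $\pseta$.
\end{remark}

\section{Proofs of Propositions~\ref{prop:access} and~\ref{prop:convex}}\label{sec:limits}

\noindent\emph{Proof of Proposition~\ref{prop:access}.}
For (i), join $s$ to $t$ by edges $a$ and $b$ of constant latencies $4$ and $1$.
In parallel with them, place two stages in series.
Stage $i$ consists of an edge $e_i$ of latency $3u$ in parallel with an edge $z_i$ of latency $0$.
Let $\rs=2/3$ and
\[
\pseta=\{a,\ e_1e_2\},\qquad \psets=\{b,\ e_1z_2,\ z_1e_2\}.
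\]
In $\bx$, route the altruistic type on $e_1e_2$ and the selfish type on $b$.
In $x$, route the altruists on $a$ and split the selfish traffic equally between $e_1z_2$ and $z_1e_2$.
In both flows each $e_i$ has load $1/3$, latency $1$ and marginal cost $2$, so $\bx$ and $x$ are Nash flows for $\bar G$ and $G$.
Their costs are $4/3$ and $2$.
The ratio is $3/2$, whereas~\eqref{eq:formula} equals $4/3$.

For (ii) and (iii), put parallel edges $1,2,3$ in series with parallel edges $4,5,6$.
Let $\ra=0.02$ and $\pseta=\{(1,6),(3,5)\}$.
The table gives the latencies, which depend on a parameter $\kappa$, and the loads of two flows.
In it, $\mu=(98/97)^{200}$; since $200/98<\ln\mu<200/97$, we have $7<\mu<8$.
\[
\renewcommand{\arraystretch}{1.2}
\setlength{\arraycolsep}{4pt}
\begin{array}{c|ccc|ccc}
e&1&2&3&4&5&6\\ \hline
\ell_e(u)&0.2(50u)^{200}&0.2&0.2+\kappa&(u/0.97)^{200}&(100u)^3&1+\kappa\\ \hline
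\bx_e&0.02&0.98&0&0.97&0.01&0.02\\
\ell_e(\bx_e)&0.2&0.2&0.2+\kappa&1&1&1+\kappa\\ \hline
x_e&0.02&0.96&0.02&0.98&0.02&0\\
\ell_e(x_e)&0.2&0.2&0.2+\kappa&\mu&8&1+\kappa
\end{array}
\]
For (ii), take $\kappa=7$ and $\psets=\pset$.
For (iii), take $\kappa=0$ and let $\psets$ consist of the paths avoiding edge $6$.
The altruistic type uses $(1,6)$ in $\bx$ and $(3,5)$ in $x$, and the remaining load is selfish.

In both cases and both flows, selfish traffic uses only the fastest edges open to it in each stage.
In $\bx$, the two altruistic paths both have latency $1.2+\kappa$, while $\Lambda(\bx)=1.2$.
So $\bx$ is a Nash flow for $\bar G$, and (A2) holds exactly when $\kappa=0$.
In $x$, path $(3,5)$ has marginal cost $32.2+\kappa$ and path $(1,6)$ has marginal cost $41.2+\kappa$, so $x$ is a Nash flow for $G$.
Now $\Lf(\bx)=1.2+0.02\kappa\leq1.34$, while every user has latency above $7.2$ in $x$.
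The ratio exceeds $5.3$, whereas~\eqref{eq:formula} equals $1+200\cdot0.02=5$.
\hfill\qed

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:convex}.}
Put $\eta=\gamma-1\in(0,1)$; we sharpen the first estimate in~\eqref{eq:edge}.
Convexity and $\ell_e'(1)\leq\eta\ell_e(1)$ give
\[
\eta\ell_e(u)\geq\eta\ell_e(1)-\eta(1-u)\ell_e'(1)\geq(1-\eta+\eta u)\ell_e'(u).
\]
If $x_e\leq3/4$, it follows that $\tau_e=x_e\ell'_e(x_e)\leq\frac{3}{4-\eta}\,\eta c_e$.
If $x_e>3/4$, we use instead $\Delta_e\bx_e\leq\ell_e'(x_e)(x_e-\bx_e)\bx_e\leq\tau_ex_e/4$.
Since $\bxa_e$ and $\xs_e$ are at most $1/2$, this gives
\[
T_e\leq\tau_e\bigl(\xs_e+\tfrac12-\tfrac34x_e\bigr)\leq\tau_e\bigl(\xs_e-\tfrac1{16}\bigr)\leq\tfrac78\tau_e\xs_e.
\]
In either case $T_e\leq\theta\eta c_e\xs_e$, where $\theta=\max\{\frac{3}{4-\eta},\frac78\}<1$.
Summing over edges and applying~\eqref{eq:lambda} gives $\Lf(x)\leq(1+\theta\eta/2)\Lf(\bx)$.
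\hfill\qed

\section{Conclusions}

On series-parallel networks satisfying (A1) and (A2), the two branches of the perversity bound are two estimates of the same sum, one charged to selfish traffic and the other to altruistic traffic.
With arbitrary path sets the bound can fail, and we have not determined the perversity index of that larger class.
The exact value for convex latencies with $1<\gamma<2$ is also left open.

\end{document}
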